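# A Square-Root Threshold for the Reverse-BSDE Sampler and the Strongly Coupled Deep BSDE Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers and stochastic control problems lead to forward-backward stochastic differential equations (FBSDEs) whose driver is quadratic in $Z$ and whose forward drift contains $Z$. We study whether the residual of the Euler scheme controls the error in this setting. We assume constant nondegenerate noise, a uniformly convex Hamiltonian with bounded Hessian, a Lipschitz drift, and a value function with Lipschitz gradient. For step size $h$ and every Borel feedback control with mean-square residual $\mathcal L$, we bound the error, truncated at one, by $(\mathcal L+h)/\sqrt h$, up to a consistency term and a factor polynomial in the dimension and $\log(1/h)$. No weak coupling, short horizon, or regularity of the control is needed. For the Reverse-BSDE sampler with a Lipschitz score, this gives a total-variation bound in terms of the residual. The exponent $1/2$ is optimal for every such target. If the control may also depend on the backward variable $Y$, the estimate fails: the residual can be $o(h)$ while the error stays of order one.

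## 1. Introduction

Reversing a noising diffusion turns Gaussian noise into samples from a prescribed law [1, 2]. When that law is given by an unnormalized density, the reverse drift has to be learned without data. The same difficulty affects validation, since there are no reference samples against which to test the output.

Batista, Gonçalves, Saporito and Targino [3] write the reverse diffusion as a coupled FBSDE and approximate it with neural networks, in the spirit of the deep BSDE method [4]. Following [5], they bound the sampling error in terms of the unobservable error in $Z$. They stress that their residuals are not known to control this error, and they use the pathwise residual only as a diagnostic. The same residual underlies the moment, log-variance and trajectory-balance losses [6, 7].

In this work we determine how small the pathwise residual must be to guarantee accuracy. Under the Lipschitz-score assumption of [3], the correct control has mean-square residual $O(h)$, where $h$ is the time step. We prove that a feedback control with an error of order one has residual at least $\sqrt h$, up to logarithms, and that this level is attained. Wrong solutions can therefore have vanishing loss, but their loss vanishes more slowly than that of the right one.

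The question is an instance of a problem in the analysis of the deep BSDE method. A posteriori estimates are known for decoupled equations [8], and for Lipschitz equations under weak coupling or monotonicity [9, 10, 11]. Bender and Flierl [12] recently removed the weak coupling. They require a bounded drift, a Lipschitz driver, and networks with bound $K$ and Lipschitz constant $K'$; their constants include $e^{CK^4}$ and $e^{CK'^2}$. These results do not cover the quadratic equations of stochastic control. For those, Andersson, Andersson and Oosterlee [13] found numerically that the loss can be small at a wrong initial value, and they considered estimates such as that of [9] unlikely to hold.

Our contributions are as follows. Theorem 1 is an a posteriori estimate for the unmodified loss and arbitrary Borel feedbacks, under Assumptions 1 and 2 below. It covers the reverse diffusion and convex linear-quadratic problems with invertible control and noise matrices. In both cases it shows that near-minimizers of the loss converge. Theorem 2 is the resulting bound for the sampler. Theorem 3 shows that the factor $h^{-1/2}$ is necessary, so the estimate of [9] does fail in its original form. Theorem 4 shows that the restriction to feedback controls is also necessary.

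## 2. Reverse diffusions and coupled FBSDEs

Let $p_0\propto\pi$ be a probability density on $\mathbb R^n$. Let $p(t,\cdot)$ be the density of the process $d\mathcal X_t=-\frac12\mathcal X_t\,dt+dW_t$ with $\mathcal X_0\sim p_0$. We take the noise schedule of [3] to be $\beta\equiv1$; any other constant is a change of time. The FBSDE of [3] is the case

$$b(t,x)=x/2,\qquad f=0,\qquad H(z)=|z|^2/2,\qquad g=\log\pi \tag{1}$$

of the system

$$dX_t=\big(b(t,X_t)+\nabla H(Z_t)\big)dt+dW_t,\qquad dY_t=\big(f(t,X_t)+\Lambda(Z_t)\big)dt+Z_t\cdot dW_t,\qquad Y_T=g(X_T),$$

where $\Lambda(z)=z\cdot\nabla H(z)-H(z)$. This system belongs to the problem of maximizing $\mathbb E[g(X_T)-\int_0^T(f+H^*(v_t))\,dt]$ subject to $dX=(b+v)\,dt+dW$, with $H^*$ the convex conjugate of $H$. A constant invertible noise matrix is removed by a linear change of variables.

Put $h=T/N$, $b_i=b(ih,\cdot)$ and $f_i=f(ih,\cdot)$. Given Borel functions $y_0:\mathbb R^n\to\mathbb R$ and $z_i:\mathbb R^n\to\mathbb R^n$, the Euler scheme is

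$$\begin{aligned}X_{i+1}&=X_i+h\,b_i(X_i)+h\nabla H(z_i(X_i))+\Delta W_i,\\ Y_{i+1}&=Y_i+h\,f_i(X_i)+h\Lambda(z_i(X_i))+z_i(X_i)\cdot\Delta W_i,\qquad Y_0=y_0(X_0).\end{aligned}\tag{2}$$

Here $X_0$ is independent of the noise. The loss is

$$\mathcal L(y_0,z)=\mathbb E\,|g(X_N)-Y_N|^2 .$$

In case (1), with $X_0\sim N(0,I_n)$, this is the diagnostic $\mathcal L_{\rm path}$ of [3]. The gradient, direct, hybrid and clipped parametrizations of that paper are all admissible choices of $z$.

The one-step Bellman operator is

$$\mathcal T_i\phi(x)=\sup_z\Big\{\mathbb E\,\phi\big(x+hb_i(x)+h\nabla H(z)+\Delta W_i\big)-hf_i(x)-h\Lambda(z)\Big\}.$$

We can now state the assumptions, with a constant $L\ge1$.

**Assumption 1 (Coefficients).** $H\in C^2$ and $L^{-1}I\preceq\nabla^2H\preceq LI$. Each $b_i$ is $C^1$ and $L$-Lipschitz, and each $f_i$ is Borel.

**Assumption 2 (Value function).** There are $\nu\geq0$ and functions $u_0,\dots,u_N=g$ with $L$-Lipschitz gradients such that $|u_i-\mathcal T_iu_{i+1}|\le\nu h$ on $\mathbb R^n$.

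For the sampler we use the following assumption from [3] instead.

**Assumption 3 (Lipschitz score).** $\pi>0$, and $\nabla\log p(t,\cdot)$ is $L_s$-Lipschitz for every $t\in[0,T]$.

**Remark 1.** For small $h$, Assumptions 1 and 2 hold with $L$ independent of $h$ in the following cases (Appendix B).

- (a) The sampler (1) under Assumption 3, with $L=\max(1,2L_s)$ and $\nu=nL^2h$.
- (b) Coefficients satisfying Assumption 1 with $b_i$ affine, and with $f_i$ and $-g$ convex with uniformly Lipschitz gradients. Here $\nu=0$. This includes the linear-quadratic problems mentioned above.

For small $h$, the supremum defining $\mathcal T_iu_{i+1}(x)$ is attained at a unique point $z_i^\star(x)$. When $\nu=0$, this is the optimal feedback of the discrete control problem.

### 2.1 Other approaches

One response to the failures reported in [13] is to change the objective, by adding the control cost [13] or by combining several equivalent FBSDEs [14]. Another is to constrain the networks [12]. We do neither. The obstacle is that quadratic BSDEs can have many solutions, produced by strict local martingales [15]. An estimate for unrestricted controls therefore has to use the discreteness of the scheme.

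## 3. The a posteriori estimate

We measure the error of $(y_0,z)$ from the starting point $x$ by

$$\mathcal E(x)=|y_0(x)-u_0(x)|+\mathbb E\Big[\sum_{i=0}^{N-1}h\,|z_i(X_i)-z_i^\star(X_i)|^2\,\Big|\,X_0=x\Big].$$

Throughout, $\ell=n+\log N$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are $h_0>0$ and $C$, depending only on $L$ and $T$, such that for $h\le h_0$, every law of $X_0$, and all Borel $y_0,z_0,\dots,z_{N-1}$,*

$$\mathbb E\big[1\wedge\mathcal E(X_0)\big]\le C\ell^{23}\;\frac{\mathcal L(y_0,z)+nh+\nu^2}{\sqrt h}.\tag{3}$$

*Moreover, $\mathcal L(u_0,z^\star)\le C(nh+\nu^2)$.*

Fix a problem as in Remark 1 and let $h\to0$. The infimum of the loss is $O(h)$. Every sequence of feedbacks with loss $O(h)$ has truncated error $O(\sqrt h\log^{23}N)$, and loss $O(h^{\theta})$ for some $\theta>1/2$ already implies convergence. If $X_0$ is deterministic, the truncation can be dropped once the right side of (3) is below one.

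For the sampler, the residual replaces both the discretization error and the $Z$ error of [3, Theorem 2].

**Theorem 2.** *Consider (1) with $X_0\sim N(0,I_n)$, and suppose Assumption 3 holds. There are $h_0>0$ and $C$, depending only on $L_s$ and $T$, such that for $h\le h_0$ and all Borel $(y_0,z)$,*

$$\operatorname{TV}\big(\operatorname{Law}(X_N),p_0\big)\le e^{-T/2}\sqrt{\operatorname{KL}(p_0\,\|\,N(0,I_n))}+C\ell^{23}\;\frac{\mathcal L(y_0,z)+nh}{\sqrt h}.$$

**Remark 2.** The exponent 23 is not optimized, and $C$ contains Gronwall factors that are exponential in $L$ and $T$. The theorems identify the dependence on $h$ and give polynomial dependence on $n$, but they do not give usable numerical constants. In particular, they do not conflict with the experiments of [13] on a fixed grid.

The proofs are in Appendix C, and we describe the idea here. Along an optimal path, the gradient of the value function is a martingale up to linear terms. For the Föllmer drift this is classical [16]. We prove an approximate version for the expected future suboptimality $V$ of an arbitrary feedback. In spatial units of $\sqrt h$, the loss bounds both the quadratic variation and the accumulated drift of the slope of $V$. The bound on the drift is *linear* in the loss. The slope vanishes at the final time, so it is of order $\mathcal L$ in $L^1$ throughout, and summing its squares up to a stopping time gives $V\lesssim\sqrt N\,\mathcal L$.

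A Borel feedback could break this argument by jumping to a distant region where $V$ has an unrelated slope. We exclude such jumps by a volume comparison.

## 4. Sharpness

### 4.1 The exponent one half

At the level $\sqrt h$, a sampler can omit any prescribed ball.

**Theorem 3.** *In the setting of Theorem 2, fix $n$, $T$, the target, and a ball $B\subset\mathbb R^n$. There is $C$ such that, for all small $h$, some feedback $(y_0,z)$ satisfies*

$$\mathcal L(y_0,z)\le C\sqrt h\,\log^8N,\qquad \mathbb P(X_N\in B)\le C\sqrt h\,\log^2N .$$

*For these feedbacks, $\liminf_{h\to0}\mathbb E[1\wedge\mathcal E(X_0)]>0$.*

Thus $\sqrt h$ in (3) cannot be replaced by $h^\theta$ with $\theta<1/2$, for any target satisfying Assumption 3. If $B$ is large, the total-variation error is close to one while the loss tends to zero.

### 4.2 Controls that depend on $Y$

The scheme of [9] uses controls of the form $z_i(X_i,Y_i)$. For our equations, this extra input allows any bounded perturbation of the optimal control to be imitated with loss $o(h)$.

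**Theorem 4.** *Fix $n,L,T$, and suppose Assumptions 1 and 2 hold with $\nu\le1/(8T)$. For all $K,\epsilon>0$ there is $\kappa\ge1$ such that the following holds for all small $h$. Let $z^\circ$ be a Borel feedback with $|z^\circ-z^\star|\le K$, and let $X^\circ$ be its forward process. Then there are Borel controls $z_i(X_i,Y_i)$ for which the scheme with $y_0=u_0-\kappa$, driven by the same $X_0$ and the same noise, satisfies*

$$\mathcal L\le h^{5/4},\qquad \mathbb P\Big(\max_i|X_i-X_i^\circ|>\epsilon\Big)\le\epsilon .$$

## 5. Conclusion

Under our assumptions, the pathwise residual of a feedback control guarantees accuracy below the threshold $\sqrt h$, up to logarithms. For the sampler it gives no such guarantee above that threshold. The correct solution lies below the threshold, so near-minimizers of the original deep BSDE loss converge despite the strong coupling.

The results concern the exact expected pathwise loss. They do not show that gradient descent, or training on the one-step and rollout losses of [3], makes it small. We also leave open state-dependent noise, degenerate Hamiltonians, and the removal of the logarithms.

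## Appendix A. Gaussian primer

Write $\varphi_s$ for the density of $N(0,sI_n)$, and let $\xi,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. We use the following standard facts; see [17] for the first two.

- **(G1)** For Lipschitz $F$, $\mathbb E\nabla F(\xi)=\mathbb E[\xi F(\xi)]$. For locally Lipschitz $F$, $\operatorname{Var}F(\xi)\le\mathbb E|\nabla F(\xi)|^2$.
- **(G2)** If $P$ is $\lambda$-strongly log-concave, then $\operatorname{KL}(Q\|P)\le(2\lambda)^{-1}\mathbb E_Q|\nabla\log(dQ/dP)|^2$.
- **(G3)** $\mathbb P(\max_{j\le k}|\sum_{l<j}\xi_l|>3\sqrt{k\ell})\le2N^{-3}$. If $d_l$ is known before $\xi_l$ is drawn and $\sum|d_l|^2\le s^2$, then $\mathbb P(\max_j|\sum_{l<j}d_l\cdot\xi_l|>t)\le2e^{-t^2/(2s^2)}$.

Matrix norms are operator norms. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ depend only on $L$ and $T$, and $h\le h_0$.

## Appendix B. The discrete reverse diffusion

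In case (1), put $\alpha=1+h/2$. With $z=0$, the law of $X_N$ given $X_i=x$ is $N(\alpha_ix,s_iI)$, where

$$\alpha_i=\alpha^{N-i},\qquad s_i=\frac{\alpha_i^2-1}{1+h/4}\asymp h(N-i).$$

For a positive integrable $\psi$, set $\psi_i(x)=(\psi*\varphi_{s_i})(\alpha_ix)$ and $\psi_N=\psi$. Let $P^\psi$ be the law of the Markov chain with $X_0\sim N(0,I)$ and transition densities $\psi_{i+1}(x')\varphi_h(x'-\alpha x)/\psi_i(x)$. If $Q$ is the law of the forward chain in (2), multiplying the transition densities gives

$$R^\psi:=\log\frac{dP^\psi}{dQ}=\log\psi(X_N)-\log\psi_0(X_0)-\sum_i\Big(\frac h2|z_i|^2+z_i\cdot\Delta W_i\Big).\tag{4}$$

*Proof of Remark 1(a).* Take $\psi=\pi$ and $u_i=\log\psi_i$. Define $t\in[0,T]$ by $e^t=1+s_i$. Then

$$u_i(x)=\log p(t,e^{-t/2}\alpha_ix)+\text{const},\qquad 1\le e^{-t}\alpha_i^2\le1+h/4.\tag{5}$$

Hence $\nabla u_i$ is $L$-Lipschitz. For any $z$, the difference

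$$u_i(x)-\mathbb E\,u_{i+1}(\alpha x+hz+\sqrt h\,\xi)+\tfrac h2|z|^2$$

is the relative entropy of $N(\alpha x+hz,hI)$ with respect to the transition of $P^\pi$. So $u_i\ge\mathcal T_iu_{i+1}$.

By contraction, choose $z=\mathbb E\nabla u_{i+1}(\alpha x+hz+\sqrt h\,\xi)$. In the variable $\xi$, the transition is $(1-Lh)$-strongly log-concave, and the gradient of the log-density ratio is centered and $Lh$-Lipschitz. By (G1) and (G2), the relative entropy is at most $nL^2h^2$. ∎

*Proof of Remark 1(b).* Define $u_i=\mathcal T_iu_{i+1}$. In the variable $v=\nabla H(z)$ we have $\Lambda(z)=H^*(v)$. If $u_{i+1}$ is concave, the maximized expression is jointly concave in $(x,v)$, so $u_i$ is concave. If $u_{i+1}+L_{i+1}|x|^2/2$ is convex, then $u_i+L_i|x|^2/2$ is a supremum of convex functions for $L_i=(1+Ch)^2L_{i+1}+Ch$. Here $C$ depends only on the data. The $L_i$ are bounded uniformly in $h$, and the two properties together make $\nabla u_i$ $L_i$-Lipschitz. ∎

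## Appendix C. Proofs

### C.1 Reduction to a chain with unit steps

Put $x_i=X_i/\sqrt h$, $\xi_i=\Delta W_i/\sqrt h$ and $w=\sqrt h\,z$. Define

$$F_i(x)=x+\sqrt h\,b_i(\sqrt h\,x),\qquad H_h(w)=hH(w/\sqrt h),\qquad \bar u_i(m)=\mathbb E\,u_{i+1}(\sqrt h(m+\xi)).$$

Then $x_{i+1}=F_i(x_i)+\nabla H_h(w)+\xi_i$, $DF_i=I+O(h)$, and $\|\nabla^2\bar u_i\|\le Lh$.

We parametrize a control by its defect $a$ in the optimality condition. Let $w(x,a)$ be the solution of

$$w=a+\nabla\bar u_i\big(F_i(x)+\nabla H_h(w)\big).$$

By contraction it is unique and $C^1$, with $D_aw=I+O(h)$ and $D_xw=O(h)$. Every $w$ arises from exactly one $a$. Set

$$\mu_i(x,a)=F_i(x)+\nabla H_h(w),\qquad J_i(x,a)=\bar u_i(\mu_i)-h\Lambda(w/\sqrt h),\qquad \gamma_i(x,a)=J_i(x,0)-J_i(x,a).$$

Differentiation gives $dJ_i=\nabla\bar u_i(\mu_i)\cdot dF_i-a\cdot(d\mu_i-dF_i)$, and $D_a\mu_i=\nabla^2H_h(w)\,(I+O(h))$. Hence

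$$\begin{gathered}D_x\mu_i=I+O(h),\qquad \|D_a\mu_i\|\le2L,\qquad \nabla_a\gamma_i=(D_a\mu_i)^{\top}a,\\ |\nabla_x\gamma_i|\le Ch|a|,\qquad \frac{|a|^2}{4L}\le\gamma_i\le L|a|^2.\end{gathered}\tag{6}$$

In particular, $a=0$ corresponds to the unique maximizer $z_i^\star$, and $\gamma_i\asymp h|z-z_i^\star|^2$.

For any adapted control, let $a_i$ be its defect. Put $m_i=\mu_i(x_i,a_i)$ and $D_i=u_i(X_i)-Y_i$. By (2),

$$D_j=D_0-S_j+\sum_{i<j}r_i,\qquad S_j=\sum_{i<j}\big(\gamma_i(x_i,a_i)+a_i\cdot\xi_i\big),\tag{7}$$

where $r_i=(\mathcal T_iu_{i+1}-u_i)(X_i)+r_i'$ and

$$r_i'=u_{i+1}(\sqrt h(m_i+\xi_i))-\bar u_i(m_i)-\nabla\bar u_i(m_i)\cdot\xi_i .$$

As a function of $\xi_i$, the term $r_i'$ is centered and has a centered $Lh$-Lipschitz gradient. Thus $|r_i'|\le Ch(n+|\xi_i|^2)$. Two applications of (G1) bound its conditional variance by $nL^2h^2$, so

$$\mathbb E\Big|\sum_ir_i\Big|^2\le C(nh+\nu^2).\tag{8}$$

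By (6), $\exp(-S_j/(2L))$ is a supermartingale. Therefore

$$\mathbb P\big(\max_j(-S_j)>t\big)\le e^{-t/(2L)}.\tag{9}$$

Now fix a Borel feedback, so that $a_i$ and $m_i$ are functions of the state. Define $V_N=0$ and, with values in $[0,\infty]$,

$$\bar V_i(m)=\mathbb E\,V_{i+1}(m+\xi),\qquad V_i(x)=\gamma_i(x,a_i(x))+\bar V_i(m_i(x)).$$

When $V_{i+1}(m_i(x)+\xi)$ is square integrable, $\bar V_i$ is finite and smooth on $\mathbb R^n$ by the Cauchy–Schwarz inequality. We then write

$$V_{i+1}(m_i+\xi)=\bar V_i(m_i)+q_i\cdot\xi+\rho_i(\xi),\qquad q_i=\nabla\bar V_i(m_i),$$

where $\rho_i$ is orthogonal to the affine functions. The *local loss* is

$$e_i(x)=|a_i(x)+q_i(x)|^2+\mathbb E\rho_i(\xi)^2 ,$$

and we set $e_i(x)=\infty$ if square integrability fails. Put $\varepsilon_i(x)=\mathbb E[\sum_{j\ge i}e_j(x_j)\mid x_i=x]$.

Along the chain we omit arguments, and $\mathbb E_i,\mathbb P_i$ denote conditioning on the path up to time $i$. If $\varepsilon_0(x_0)<\infty$, then

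$$V_j=V_0-S_j+M_j,\qquad M_j=\sum_{i<j}\big((a_i+q_i)\cdot\xi_i+\rho_i\big),\qquad \mathbb E_0M_N^2=\varepsilon_0,\tag{10}$$

and $M$ is a martingale. Conversely, suppose $S_N$ is square integrable given $x_0$. Backward induction gives $\mathbb E_jS_N=S_j+V_j$. Orthogonality of the increments then gives $\varepsilon_0=\operatorname{Var}(S_N\mid x_0)$.

The core of the proof is the following statement.

**Proposition 1.** *For every $x$, we have $1\wedge V_0(x)\le C\ell^{23}\sqrt N\,(\varepsilon_0(x)+h)$.*

To prove it we fix

$$k=\lceil\ell^2\rceil,\qquad\delta=c_1\ell^{-3/2},\qquad\delta'=c_2\delta,\qquad\eta=c_3\ell^{-8},$$

with $c_1,c_2,c_3$ chosen small in this order, depending only on $L,T$. The constants in Lemmas 1–3 do not depend on $c_1,c_2,c_3$. We may assume that $\ell^{23}\sqrt N\,h$ is smaller than any fixed constant, since otherwise the proposition is trivial. In particular, $h\le\eta$.

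### C.2 The slope is almost a martingale

Where the local loss is small, $V_i$ and $q_i$ agree with smooth functions up to an error of order $e_i$. It is essential that this error is not merely of order $\sqrt{e_i}$.

**Lemma 1.** *Suppose $e=e_i(x)\le\eta^2$.*

*(a) $\|\nabla^2\bar V_i\|\le C\sqrt e$ on the ball $B(m_i(x),10L)$.*

*(b) For $|x'-x|<2$, the equation $a'=-\nabla\bar V_i(\mu_i(x',a'))$ has exactly one solution $A(x')$ with $|A(x')-a_i(x)|\le1$. The map $A$ is $C^1$, and $|A-a_i(x)|+\|DA\|\le C\sqrt e$.*

*(c) The function $K(x')=\gamma_i(x',A(x'))+\bar V_i(\mu_i(x',A(x')))$ satisfies $|\nabla K+A|\le Ch|A|$, and*

$$|V_i(x)-K(x)|+|q_i(x)+A(x)|\le Ce .$$

*Proof.* For a unit vector $\theta$,

$$\partial^2_{\theta\theta}\bar V_i(m_i+v)=\mathbb E\Big[\rho_i(\xi)\big((\theta\cdot(\xi-v))^2-1\big)e^{v\cdot\xi-|v|^2/2}\Big].$$

The Cauchy–Schwarz inequality gives (a), with a constant independent of $n$.

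By (6), (a) and $|a_i+q_i|\le\sqrt e$, the map $a'\mapsto-\nabla\bar V_i(\mu_i(x',a'))$ sends the closed ball $B(a_i,1)$ into $B(a_i,C\sqrt e)$. Its derivatives in $a'$ and $x'$ are $O(\sqrt e)$. The contraction principle and the implicit function theorem give (b).

By (6), the gradient of $\gamma_i+\bar V_i\circ\mu_i$ in $a'$ is $(D_a\mu_i)^\top(a'+\nabla\bar V_i(\mu_i))$. It vanishes at $A$, so $\nabla K=\nabla_x\gamma_i-(D_x\mu_i)^\top A=-A+O(h|A|)$. At $x'=x$, it is $O(\sqrt e)$ on the segment from $a_i$ to $A$, which has length $O(\sqrt e)$. This bounds $V_i-K$. Finally, $q_i+A=\nabla\bar V_i(\mu_i(x,a_i))-\nabla\bar V_i(\mu_i(x,A))=O(e)$ by (a) and (b). ∎

For $i\le N-2$, define

$$G_i=\{e_{i+1}\le\eta^2,\ |a_{i+1}|\le\tfrac14,\ |\rho_i|\le\eta\},\qquad\Delta_i=(q_{i+1}-q_i)\mathbf 1_{G_i},$$

and $\theta_i=e_i+\mathbb E_ie_{i+1}+\mathbb P_i(G_i^c)$.

**Lemma 2.** *On $\{e_i<\infty,\ |q_i|\le1\}$,*

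$$\mathbb E_i|\Delta_i|^2\le C(\ell\theta_i+h^2),\qquad|\mathbb E_i\Delta_i|\le C(\ell\theta_i+h^2)+Ch|q_i| .$$

*Proof.* Condition on $x_i$, and regard $G=G_i$ as a set of values of $\xi$, which we may assume nonempty. Apply Lemma 1 at time $i+1$ to the points of $m_i+G$. Each local solution is the unique solution of norm at most $1/2$. The local functions therefore patch into $C^1$ functions $A$ and $K$ on the open 2-neighborhood of $m_i+G$.

Let $\chi$ be a 2-Lipschitz cutoff with values in $[0,1]$, equal to 1 within distance $1/2$ of $G$ and to 0 beyond distance 1. Set

$$\omega(\xi)=\chi(\xi)\big(K(m_i+\xi)-\bar V_i(m_i)-q_i\cdot\xi\big).$$

Both $\omega$ and $\nabla\omega$ are bounded by $C$. On $G$, Lemma 1 gives

$$\omega=\rho_i+O(e_{i+1}),\qquad\nabla\omega=q_{i+1}-q_i+O(e_{i+1}+h|q_{i+1}|).$$

Off $G$ we have $|\omega-\rho_i|\le C+|\rho_i|$, and $\mathbb E_i[|\rho_i|\mathbf 1_{G^c}]\le\theta_i$ by the Cauchy–Schwarz inequality. Thus

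$$\mathbb E_i|\omega-\rho_i|+\mathbb E_i|\omega-\rho_i|^2\le C\theta_i .$$

By (G1) and orthogonality, $\mathbb E_i\nabla\omega=\mathbb E_i[\xi(\omega-\rho_i)]$. Test against a unit vector $v$, and split according to whether $|v\cdot\xi|\le C\sqrt\ell$. This gives $|\mathbb E_i\nabla\omega|\le C\sqrt\ell\,\theta_i+Ch\sqrt{\theta_i}$. Consequently,

$$|\mathbb E_i\Delta_i|\le C(\sqrt\ell\,\theta_i+h^2)+Ch\big(|q_i|+\mathbb E_i|\Delta_i|\big).\tag{11}$$

Next consider the bounded vector field $\chi(\xi)(A(m_i+\xi)+q_i)$. On $G$ it equals $-\Delta_i+O(e_{i+1})$. Its derivative is $O(\sqrt{e_{i+1}})$ on $G$ and $O(1)$ elsewhere. By (G1), the trace of its covariance is at most $Cn\theta_i$. By (11), its mean has norm at most $C\min(1,\sqrt\ell\,\theta_i+h)$. This proves the first claim. The second follows from (11) and $h|\Delta_i|\le h^2+|\Delta_i|^2$. ∎

### C.3 Large steps are rare

In this subsection the chain starts at a point $x_0$ with $V_0\le\delta'$ and $\varepsilon:=\varepsilon_0(x_0)\le\eta^2$. Since $V_1\ge0$,

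$$\sqrt{2/\pi}\,|q_0|=\mathbb E|q_0\cdot\xi_0|\le\mathbb E|V_1-\mathbb EV_1|+\mathbb E|\rho_0|\le2\delta'+\eta.\tag{12}$$

In particular, $|a_0|\le\delta$. Let $\tau$ be the first $j\in\{1,\dots,N-1\}$ such that $|a_j|>\delta$ or $G_{j-1}$ fails, and put $\tau=N$ if there is none. For $i<\tau$ we have $e_i\le\eta^2$ and $|q_i|\le2\delta$. Let

$$\beta=\mathbb P(\tau<N,\ G_{\tau-1}\text{ fails}).$$

**Lemma 3.** $\beta\le C\varepsilon/\eta^2+Ch+C\eta\ell^4\,\mathbb P(\tau<N)$.

*Proof.* **Step 1: preliminary exclusions.** The probability that some $e_j>\eta^2$ or some $|\rho_j|>\eta$ is at most $2\varepsilon/\eta^2$. By (9), (10) and Doob's inequality, $\max_jV_j\le C\ell$ outside an event of probability $\varepsilon+1/N$. Since $|a_j|^2\le4LV_j$, it remains to bound the total probability of the events

$$B_j=\{\tau=j,\ e_j\le\eta^2,\ |\rho_{j-1}|\le\eta,\ \tfrac14<|a_j|\le C\sqrt\ell\}.$$

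On $B_j$,

$$\frac1{64L}\le V_j\le\delta'+\Big|\sum_{l<j\wedge\tau}a_l\cdot\xi_l\Big|+|M_j| .$$

As $k\delta^2\le2c_1^2/\ell$, (G3) and Doob's inequality give $\mathbb P(\bigcup_{j<k}B_j)\le C(\varepsilon+h)$. From now on, fix $j\ge k$.

**Step 2: a large step can only start in a thin set.** Write $\bar V=\bar V_j$. Each $\mu_j(\cdot,a)$ is a diffeomorphism by (6). We can therefore define $C^1$ maps $\Psi,\Psi_0,\Theta$ on $\mathbb R^n$ by

$$\mu_j(\Psi(y),-\nabla\bar V(y))=y,\qquad\mu_j(\Psi_0(y),0)=y,\qquad\Theta(y)=\gamma_j(\Psi(y),-\nabla\bar V(y))+\bar V(y).$$

Let $\mathcal Y$ be the set of $y$ such that $\frac15\le|\nabla\bar V(y)|\le C\sqrt\ell$ and $\|\nabla^2\bar V\|\le C\eta$ on $B(y,2)$. Let $\mathcal Y^+$ be its open 1-neighborhood. By (6), $d\Theta=(\nabla_x\gamma_j+(D_x\mu_j)^\top\nabla\bar V)\cdot d\Psi$. Hence, on $\mathcal Y^+$,

$$D\Psi=I+O(\eta),\qquad\nabla\Theta=\nabla\bar V+O(\eta\sqrt\ell),\qquad|\Psi-\Psi_0|\le C\sqrt\ell.\tag{13}$$

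The Jacobian determinants of $\Psi$ and $\Psi_0$ lie in $[\frac12,2]$ there, because $n\eta$ is small.

Condition on the path up to time $j-1$, on $\{\tau\ge j\}$, and set

$$\Gamma(y)=\Theta(y)-\bar V_{j-1}(m_{j-1})-q_{j-1}\cdot(\Psi(y)-m_{j-1}).$$

On $B_j$, apply Lemma 1 at $x_j$ and take $y=\mu_j(x_j,A(x_j))$. Then $y\in\mathcal Y$, $\Psi(y)=x_j$, and $\Gamma(y)=\rho_{j-1}+O(\eta^2)$. Thus

$$x_j\in\Psi\big(\mathcal Y\cap\{|\Gamma|\le2\eta\}\big)\quad\text{on }B_j .$$

At each $y\in\mathcal Y$, some coordinate $l$ has $|\partial_l\bar V(y)|\ge1/(5\sqrt n)$. By (13) and $|q_{j-1}|\le2\delta$, the derivative $\partial_l\Gamma$ then has constant sign and modulus at least $1/(10\sqrt n)$ on $B(y,1)$.

Cut each line parallel to the $l$-th axis into intervals of length $\ell^{-1/2}$. An interval containing such a point $y$ lies in $\mathcal Y^+$, and $\{|\Gamma|\le2\eta\}$ occupies at most a fraction $40\eta\ell$ of it. If also $|\Psi(y)-m_{j-1}|\le3\sqrt\ell$, then $\varphi_1(\Psi(\cdot)-m_{j-1})$ varies by a bounded factor on the interval. Apply the area formula and Fubini's theorem, and sum over the $n\le\ell$ coordinates. With $\varphi^\flat(v)=\varphi_1(v)\mathbf 1_{\{|v|\le C\sqrt\ell\}}$, we get

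$$\mathbb P_{j-1}(B_j)\le2N^{-3}+C\eta\ell^2\int_{\mathcal Y^+}\varphi^\flat(\Psi(y)-m_{j-1})\,dy.\tag{14}$$

**Step 3: the integral is controlled by stopped paths.** Now condition only on the path up to time $j-k$, on $\{\tau>j-k\}$. Put

$$o_{j-k}=x_{j-k},\qquad o_{l+1}=\mu_l(o_l,0),\qquad \zeta_l=x_l-o_l .$$

Then $\zeta_{l+1}-\zeta_l=d_l+\xi_l$, with $|d_l|\le2L|a_l|+Ch|\zeta_l|$. Let $\mathbb P'$ be the law under which $\zeta$ is a standard Gaussian random walk. We regard $\tau$ as a function of the path.

Let $\sigma$ be the minimum of $\tau$, $j$, and the first $l$ with $|\zeta_l|>4\sqrt{k\ell}$. Before $\sigma$ we have $|d_l|\le C\delta$, so $\sum_{l<\sigma}|d_l|^2\le Cc_1^2/\ell$. Let $E_l$ be the event that, up to time $l\wedge\sigma$, we have $|\zeta|\le4\sqrt{k\ell}$ and the log-likelihood ratio of the two laws stays in $[-1,1]$. By (G3), $E_l$ has probability at least $1-CN^{-3}$ under both laws.

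On $E_{j-1}\cap\{\tau\ge j\}$ we have $m_{j-1}=o_j+\zeta_{j-1}+O(\delta)$. Removing the $O(\delta)$ shift changes $\varphi_1$ by a bounded factor on the support of $\varphi^\flat$. Passing to $\mathbb P'$, we obtain for $y\in\mathcal Y^+$

$$\begin{aligned}\mathbb E_{j-k}\big[\mathbf 1_{E_{j-1}\cap\{\tau\ge j\}}\varphi^\flat(\Psi(y)-m_{j-1})\big]&\le C\varphi_k(\Psi(y)-o_j)\,\mathbf 1_{\{|\Psi(y)-o_j|\le C\sqrt{k\ell}\}}\\&\le C\varphi_k(\Psi_0(y)-o_j).\end{aligned}$$

The last inequality uses (13) and $k\ge\ell^2$. Inserting this into (14) and changing variables gives

$$\mathbb P_{j-k}(B_j)\le CN^{-3}+C\eta\ell^2\,\mathbb P'\big(x_j\in\Psi_0(\mathcal Y^+)\big).$$

Suppose $x_j=\Psi_0(y)$ with $y\in\mathcal Y^+$, and $|a_j|\le\delta$. Then $|m_j-y|\le2L\delta$, so $|q_j|\ge\frac15-C\eta$ and $e_j\ge|a_j+q_j|^2>\eta^2$. Hence $x_j\in\Psi_0(\mathcal Y^+)$ forces $\tau\le j$. On $E_j$ we have $\sigma=\tau\wedge j$, so we can change the measure back:

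$$\mathbb P_{j-k}(B_j)\le CN^{-3}+C\eta\ell^2\,\mathbb P_{j-k}(\tau\le j).$$

Take expectations and sum over $j$, using $\sum_{j<N}\mathbb P(j-k<\tau\le j)\le k\,\mathbb P(\tau<N)$. ∎

### C.4 Proof of Proposition 1

**Lemma 4.** *If $V_i(x)\le\delta'$, then $V_i(x)\le C\ell^{20}\sqrt N\,(\varepsilon_i(x)+h)$.*

*Proof.* A later starting time only shortens the horizon, so we write the proof for $i=0$. The claim is trivial if $\varepsilon>\eta^2$, so we are in the setting of Section C.3.

For $i\le N-1$, define the stopped slope $\hat q_i=q_0+\sum_{l<i}\mathbf 1_{\{\tau>l\}}\Delta_l$. It equals $q_i$ when $\tau>i$, and $|\hat q_i|\le1$ always. Put $\kappa_i=C\mathbf 1_{\{\tau>i\}}(\ell\theta_i+h^2)$. By Lemma 2,

$$\mathbb E_i|\hat q_{i+1}-\hat q_i|^2\le\kappa_i,\qquad|\mathbb E_i\hat q_{i+1}-\hat q_i|\le\kappa_i+Ch|\hat q_i|,\qquad\mathbb E\sum_i\kappa_i\le C\ell(\beta+\varepsilon+h).\tag{15}$$

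We first use (15) forward in time. Let $\hat M$ be the martingale part of $\hat q$, with $\hat M_0=0$. Gronwall's inequality gives

$$\max_i|\hat q_i|\le C\Big(|q_0|+\max_i|\hat M_i|+\sum_i\kappa_i\Big).$$

By (12), $C|q_0|\le\delta/4$. If $\tau<N$ and $G_{\tau-1}$ holds, then $|\hat q_\tau|=|q_\tau|\ge\delta-\eta\ge\delta/2$. The inequalities of Doob and Markov therefore give

$$\mathbb P(\tau<N)\le C\ell\delta^{-2}(\beta+\varepsilon+h).$$

Substitute this into Lemma 3. The coefficient of $\beta$ on the right is $C\eta\ell^5\delta^{-2}=Cc_3/c_1^2\le\frac12$. Hence

$$\beta\le C\ell^{16}(\varepsilon+h),\qquad\mathbb P(\tau<N)\le C\ell^{20}(\varepsilon+h).$$

We now use (15) backward in time:

$$|\hat q_i|\le C\,\mathbb E_i\Xi,\qquad\Xi=|\hat q_{N-1}|+\sum_l\kappa_l .$$

Since $V_N=0$, we have $q_{N-1}=0$. Thus $|\hat q_{N-1}|\le\mathbf 1_{\{\tau<N\}}$ and $\mathbb E\,\Xi\le C\ell^{20}(\varepsilon+h)$. By Doob's weak $L^1$ inequality,

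$$\mathbb E\Big[1\wedge\sum_i|\hat q_i|^2\Big]\le\mathbb P\big(\max_i|\hat q_i|>N^{-1/2}\big)+N^{-1/2}\sum_i\mathbb E|\hat q_i|\le C\sqrt N\,\mathbb E\,\Xi .$$

Because $|a_i|^2\le2e_i+2|q_i|^2$, it follows that

$$\lambda:=\mathbb E\Big[1\wedge\sum_i|a_i|^2\Big]\le C\ell^{20}\sqrt N\,(\varepsilon+h).$$

It remains to show that $V_0\le C(\lambda+\varepsilon)$. This is clear if $\lambda>\frac12$. Otherwise, let $\sigma$ be the first $j$ with $\sum_{l\le j}|a_l|^2>1$, or $N$ if there is none. Put $E=\{\sigma<N\}$. Then $\mathbb P(E)\le\lambda$, $\mathbb ES_\sigma\le L\lambda$ and $\mathbb ES_\sigma^2\le C\lambda$. By (10), $V_0=S_N-M_N$. Integrating this over $E^c$ gives

$$V_0\,\mathbb P(E^c)=\mathbb ES_\sigma-\mathbb E[S_\sigma\mathbf 1_E]+\mathbb E[M_N\mathbf 1_E]\le C\lambda+\sqrt{\lambda\varepsilon}.\qquad∎$$

*Proof of Proposition 1.* By Lemma 4, we may assume $V_0>\delta'$ and $\varepsilon=\varepsilon_0(x)<\infty$. We show that $V$ rarely jumps over the interval $(\delta'',\delta']$, where $\delta''=c\delta'/\ell$ with $c$ small. Precisely, we claim that

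$$\mathbb P_i(V_{i+1}\le\delta'')\le Ce_i/\delta''^2+CN^{-3}\quad\text{on }\{V_i>\delta'\}.\tag{16}$$

We may assume $e_i\le\delta''^2$. Write $V_{i+1}=U+\rho_i$, where $U=\bar V_i(m_i)+q_i\cdot\xi_i$ is conditionally Gaussian. By Chebyshev's inequality for $\rho_i$, it suffices to bound $\mathbb P_i(U\le2\delta'')$.

If $|q_i|\le\delta''\sqrt\ell$, then $\gamma_i\le4L\ell\delta''^2\le\delta'/4$. So $U$ has mean at least $3\delta'/4$ and standard deviation at most $c\delta'/\sqrt\ell$. The probability is then at most $N^{-3}$.

If $|q_i|>\delta''\sqrt\ell$, we use the normal distribution function $\Phi$. Since $(\log\Phi)'(t)\le1+\max(-t,0)$, it satisfies $\Phi(t)\le C\Phi(t-3/\sqrt\ell)+N^{-3}$ for all $t$. Hence

$$\mathbb P_i(U\le2\delta'')\le C\,\mathbb P_i(U<-\delta'')+N^{-3}.$$

As $V_{i+1}\ge0$, the event $U<-\delta''$ forces $\rho_i>\delta''$. This proves (16).

Let $\sigma\le N$ be the first time with $V_\sigma\le\delta'$. Summing (16) gives $\mathbb P(V_\sigma\le\delta'')\le C\varepsilon/\delta''^2+Ch$. Lemma 4 and the Markov property give

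$$\mathbb P(V_\sigma>\delta'')\le\mathbb EV_\sigma/\delta''\le C\ell^{20}\sqrt N(\varepsilon+h)/\delta'' .$$

The two probabilities add up to one, and $\delta''\asymp\ell^{-5/2}$. ∎

### C.5 Proofs of the theorems

*Proof of Theorem 1.* Assume $\mathcal L=\mathbb ED_N^2<\infty$. By (7) and (8),

$$\mathbb E\,\varepsilon_0(x_0)=\mathbb E\operatorname{Var}(S_N\mid x_0)\le C(\mathcal L+nh+\nu^2).\tag{17}$$

The second term of $\mathcal E(X_0)$ is comparable to $V_0$. Taking conditional expectations in (7) bounds the first term:

$$|D_0|\le V_0+\mathbb E_0|D_N|+\mathbb E_0\Big|\sum_i r_i\Big| .$$

Put $s=\mathcal L+nh+\nu^2$. Proposition 1 gives $\mathbb E[1\wedge\mathcal E(X_0)]\le C\ell^{23}\sqrt N\,s+C\sqrt s$. Since $s\ge h$, we have $\sqrt s\le s/\sqrt h$, and (3) follows.

For $(u_0,z^\star)$ we have $D_0=0$ and $S_N=0$, so (8) bounds the loss. ∎

*Proof of Theorem 2.* We may assume $nh\le1$, so that $\nu^2\le Cnh$. By (4), (7) and (10), $R^\pi=D_N-D_0=-V_0-M_N+\sum r_i$. With (8) and (17), this gives

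$$\operatorname{TV}(Q,P^\pi)=\mathbb E(1-e^{R^\pi})_+\le\mathbb E[1\wedge|R^\pi|]\le\mathbb E[1\wedge V_0]+C\sqrt{\mathcal L+nh}.\tag{18}$$

By Proposition 1, the right side is at most $C\ell^{23}(\mathcal L+nh)/\sqrt h$.

If the chain $P^\pi$ is started from the density proportional to $e^{u_0}$, its terminal law is exactly $p_0$. Indeed, $\int\varphi_{s_0}(x'-\alpha_0x)\,dx$ does not depend on $x'$. By (5), this initial density is the law of $r\mathcal X_t$, with $|r-1|\le h$ and $t\ge T-Ch$.

The Ornstein–Uhlenbeck flow contracts relative entropy with respect to $N(0,I)$ by $e^{-t}$ [17]. By Pinsker's inequality, for small $h$,

$$\operatorname{TV}\big(\operatorname{Law}(r\mathcal X_t),N(0,I)\big)\le e^{-T/2}\sqrt{\operatorname{KL}(p_0\|N(0,I))}+C\sqrt n\,h .$$

The triangle inequality and data processing finish the proof. ∎

*Proof of Theorem 3.* Here constants may also depend on $n$ and $B$, so that $\ell\asymp\log N$. Let $B'$ be the $\sqrt h$-neighborhood of $B$. Choose a smooth $\chi$ with values in $[1/N,1]$, equal to $1/N$ on $B$ and to 1 outside $B'$, such that

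$$|\nabla\log\chi|\le C\ell/\sqrt h,\qquad\|\nabla^2\log\chi\|\le C\ell/h .$$

In the notation of Appendix B, take

$$\psi=\pi\chi,\qquad y_0=\log\psi_0,\qquad z_i=\alpha^{-1}\nabla\log\psi_i .$$

**Step 1: the terminal law of $P^\psi$.** Under $P^\pi(\cdot\mid X_0=x)$, the density $\varrho$ of $X_N$ has a $C$-Lipschitz log-gradient, uniformly in $x$. Hence $\varrho\le C$, and $\varrho(x'+v)+\varrho(x'-v)\ge2e^{-C|v|^2}\varrho(x')$. Taking $|v|$ larger than the diameter of $B'$ shows that $P^\pi(X_N\notin B'\mid X_0)\ge c$. Therefore

$$dP^\psi/dP^\pi\le C\chi(X_N),\qquad P^\psi(X_N\in B'\mid X_0)\le C\sqrt h.\tag{19}$$

**Step 2: Hessian bounds.** Differentiating the Gaussian convolution gives

$$\operatorname{Cov}_{P^\psi}(X_N\mid X_i=x)=s_iI+(s_i/\alpha_i)^2\,\nabla^2\log\psi_i(x).$$

The same formula holds for $\pi$, and there the right side is at most $Cs_iI$ for every $x$. Changing $x$ tilts the conditional law exponentially. So the conditional law under $P^\pi$ is sub-Gaussian with variance proxy $Cs_i$. The conditional law under $P^\psi$ has density at most $N$ with respect to it, and hence has covariance at most $C\ell s_iI$. It follows that

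$$h\,\operatorname{Lip}(\nabla\log\psi_i)\le C\ell/(N-i+1),\qquad0\le i\le N,\tag{20}$$

where the case $i=N$ holds by the choice of $\chi$.

**Step 3: relative entropy.** We bound the discretization error by $h$ times a Fisher information, as in [18]. Under $P^\psi$,

$$\mathbb E_iX_{i+1}=\alpha X_i+hz_i,\qquad\mathbb E_i\nabla\log\psi_{i+1}(X_{i+1})=z_i .$$

So $\alpha^i\nabla\log\psi_i(X_i)$ is a martingale. Apply (G2) to each transition and sum the orthogonal increments. With (19), this gives

$$\operatorname{KL}(P^\psi\|Q)\le Ch\,\mathbb E\operatorname{tr}\operatorname{Cov}_{P^\psi}\big(\nabla\log\psi(X_N)\mid X_0\big)\le Ch\Big(1+\frac{\ell^2}{h}\sqrt h\Big)\le C\ell^2\sqrt h .$$

The squared Hellinger distance $\mathbb E_Q(e^{R^\psi/2}-1)^2$ is at most this relative entropy. Consequently,

$$\mathbb E_Q[1\wedge(R^\psi)^2]\le C\ell^2\sqrt h,\qquad Q(X_N\in B')\le C\ell^2\sqrt h.\tag{21}$$

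**Step 4: the second moment.** Write $R^\psi=\sum_i\Gamma_i(\xi_i)$, where $\Gamma_i$ is the log-ratio of the two transition densities at $X_i$. By (20), $\nabla\Gamma_i$ is $\lambda_i$-Lipschitz with $\lambda_i=C\ell/(N-i)$.

Let $\xi'$ have density $e^{\Gamma_i}\varphi_1$. It has mean zero and covariance $I+h\alpha^{-2}\nabla^2\log\psi_i\preceq C\ell I$, and $\mathbb E\nabla\Gamma_i(\xi')=0$. Thus $|\nabla\Gamma_i(v)|\le\lambda_i(|v|+C\sqrt\ell)$. Since $\mathbb E\Gamma_i(\xi)\le0\le\mathbb E\Gamma_i(\xi')$, we get $|\Gamma_i(v)|\le C\lambda_i(|v|^2+\ell)$. Summing over $i$,

$$|R^\psi|\le C\ell^2\big(\ell+\max_i|\xi_i|^2\big).$$

Split according to whether $\max_i|\xi_i|^2\le C\ell$, and use (21). This gives $\mathbb E_Q(R^\psi)^2\le C\ell^8\sqrt h$. By (4), $g(X_N)-Y_N=R^\psi-\log\chi(X_N)$, so both stated bounds follow from (21).

Finally, $P^\pi(X_N\in B)$ has a positive limit as $h\to0$, while $Q(X_N\in B)\to0$. By (18), $\mathbb E[1\wedge V_0]$ stays away from zero. The same is then true of $\mathbb E[1\wedge\mathcal E(X_0)]$. ∎

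*Proof of Theorem 4.* Here constants may also depend on $n$ and $K$, and on $\kappa$ once it is chosen. The control can observe $D_i=u_i(X_i)-Y_i$, and $D_0=\kappa$. It follows $z^\circ$ for most of the time and then drives $D$ to zero in the last few steps. Put

$$k'=\lceil\ell^6\rceil,\qquad i_0=N-k',\qquad\lambda=\ell^{-2},\qquad\vartheta_i=(i-i_0+1)h^{3/4},$$

and fix a unit vector $v$. Let $a_i^\circ=O(\sqrt h)$ be the defect of $z^\circ$. Define the control through its defect:

$$a_i=\begin{cases}a_i^\circ(x_i)\,\mathbf 1_{\{D_i\ge1\}},&i<i_0,\\[2pt] \min(\lambda D_i,1)\,v\,\mathbf 1_{\{D_i>\vartheta_i\}},&i\ge i_0.\end{cases}$$

Let $\Omega_0$ be the event on which

$$\max_i|\xi_i|\le C\sqrt\ell,\qquad\max_j\Big|\sum_{i<j}r_i'\Big|\le\frac1{16},\qquad\max_j(-S_j)\le C\ell,$$

$$\Big|\sum_{i\ge i_0}v\cdot\xi_i\Big|\le C\sqrt{k'\ell},\qquad\sum_{i\ge i_0}(v\cdot\xi_i)^2\ge k'/2 .$$

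Gaussian tail bounds, Burkholder's inequality with exponent 20, and (9) give $\mathbb P(\Omega_0^c)\le CN^{-10}$. On $\Omega_0$, for small $h$, each $|r_i|\le h^{7/8}$, and the sum of the $r_i$ over any interval has modulus at most $1/4$.

**The forward process.** On $\Omega_0$ and for $j\le i_0$, (7) gives $D_j\ge\kappa-C-|\sum_{i<j}a_i\cdot\xi_i|$. The last sum has variance at most $C$, and neither constant depends on $\kappa$. By Doob's inequality we can fix $\kappa$ so that, for small $h$, with probability at least $1-\epsilon$ we have $D_j\ge1$ for all $j\le i_0$.

On this event $X=X^\circ$ up to time $i_0$. Both defects have norm at most one afterwards, so (6) gives $\max_i|X_i-X_i^\circ|\le Ck'\sqrt h\le\epsilon$.

**The loss.** We work on $\Omega_0$. By (7), $D_i\le C\ell$ for all $i$. Before $i_0$ the defect vanishes whenever $D_i<1$. Considering the last time at which $D_i\ge1$, we get $D_{i_0}\ge1-C\sqrt{h\ell}-\frac14\ge\frac12$.

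For $i\ge i_0$, as long as $D_i>\vartheta_i$,

$$\frac{D_{i+1}}{D_i}=1-\lambda\,v\cdot\xi_i-\frac{\gamma_i}{D_i}+\frac{r_i}{D_i}\in\Big[\frac12,\ 1-\lambda\,v\cdot\xi_i+h^{1/8}\Big].$$

Suppose this continues until time $N$. Since $\log(1+t)\le t-t^2/4$ for $|t|\le\frac12$,

$$\log D_N\le\log(C\ell)+C\lambda\sqrt{k'\ell}-\lambda^2k'/8+2k'h^{1/8}\le-\ell^2/16 .$$

Then $0<D_N\le h$. Otherwise $0<D_i\le\vartheta_i$ at some time $i$. The threshold grows by $h^{3/4}>|r_i|$ at each step, so the defect stays zero from then on. In both cases $|D_N|\le(k'+1)h^{3/4}$.

Off $\Omega_0$ we use $|a_i|\le1$, which gives $\mathbb ED_N^4\le CN^4$. Altogether,

$$\mathcal L\le C\ell^{12}h^{3/2}+CN^{-3}\le h^{5/4}$$

for small $h$. ∎
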